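\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\hA}{\hat A}
\newcommand{\hB}{\hat B}
\newcommand{\hC}{\hat C}
\newcommand{\hD}{\hat D}
\newcommand{\hW}{\hat W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{Stable Balanced Truncation over a Frequency Interval\\ with Error Bounds from Frequency-Limited Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reduce a minimal stable continuous-time system over a bounded frequency interval by truncating a Joukowski transform of its state matrix. The reduced model is stable, and it is real if the system is real and the interval is symmetric. Its in-band error is bounded a priori by the neglected singular values of one frequency-limited and one standard Gramian. The factor in front of their sum grows at most like the square root of a logarithm of the order and of the inverse relative distance from the poles to the band edges. For systems with one input or one output, a variant attains the absolute factor $\sqrt2\,\pi$. After a polylogarithmic number of extra states per input and output, the error is also bounded, up to a prescribed tolerance, in terms of the best in-band errors of arbitrary, possibly unstable, models. For a fixed system with $m$ inputs and an interval of half-width $\varpi_d\to0$, the bound at order $r$ is $O(\varpi_d^{\lfloor r/m\rfloor+1})$, and this exponent is optimal in the worst case. In the same limit, the actual error of the interval-type method of Du and Benner is at least a multiple of $\varpi_d$ even when only one state is removed, under a simplicity condition on one singular value.
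\end{abstract}

\section{Introduction and Problem Formulations}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad G(s)=C(sI-A)^{-1}B+D,
\end{equation}
with complex matrices, $n$ states, $m$ inputs and $p$ outputs. \emph{Throughout, \eqref{sys} is minimal and $A$ is Hurwitz.} Let $\Omega=[\varpi_1,\varpi_2]$ be a bounded interval with centre $\varpi_c$ and half-width $\varpi_d>0$. We seek a stable model $G_r$ of order $r<n$, together with a bound on
\[
\|G-G_r\|_\Omega=\sup_{\omega\in\Omega}\|G(\jmath\omega)-G_r(\jmath\omega)\|
\]
that can be evaluated before $r$ is chosen.

On the whole axis this problem is solved by balanced truncation \cite{Moore,Enns,Glover}. Its error is at most $2\sum_{i>r}\sigma_i$, where $\sigma_i$ are the Hankel singular values, and each $\sigma_i$ is a lower bound for the best error at order $i-1$. For a bounded interval, the closest approaches are the following.

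(1) \emph{Weighted and frequency-limited Gramians.} Enns \cite{Enns} balanced frequency-weighted Gramians, and observed that stability survives if one Gramian is left unweighted. The error bound of \cite{KAM} for this method involves the intermediate truncated models, and no fixed multiple of the neglected weighted singular values bounds its error \cite{VG}. Gawronski and Juang \cite{GJ} restricted the Gramian integrals to $\Omega$, which may destroy stability. The modifications in \cite{GA,GS} restore stability, but their error bounds refer to the whole axis.

(2) \emph{Frequency-dependent balanced truncation.} The interval-type theorem of Du and Benner \cite[Section IV]{DB} is our starting point. It gives a stable model with in-band error at most $\sum_{i>r}\sqrt{\eta_i}$, and this bound tends to zero with $\varpi_d$. Each $\eta_i$ is computed from the truncated models of orders $i$ and $i-1$, and is not compared with the best achievable error. A second method \cite{DB2} balances with respect to a disc containing $\jmath\Omega$. It has an in-band bound, but keeping the poles outside that disc does not by itself imply stability.

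(3) \emph{Conformal maps and Krylov spaces.} Transplanting rational approximation from an interval to the circle is classical \cite{TG,Ell}, and Gramians adapted to a conformal map are studied in \cite{BBG}. The map of the exterior of $\jmath\Omega$ does not distinguish stable from unstable poles. One-sided Krylov projection in a dissipative inner product does preserve stability. Talitckii and Peet \cite{TP} recently proved a finite-frequency bound for it, which is geometric in $r$ with a ratio determined by a decay rate of the system. It does not involve singular values.

To describe our results, define for measurable $S\subseteq\mathbb R$
\[
W_c^S=\int_S(\jmath\omega I-A)^{-1}BB^*(\jmath\omega I-A)^{-*}\frac{d\omega}{2\pi},\qquad
W_o^S=\int_S(\jmath\omega I-A)^{-*}C^*C(\jmath\omega I-A)^{-1}\frac{d\omega}{2\pi}.
\]
For $S=\mathbb R$ these are the standard Gramians $W_c,W_o$, and for $S=\Omega$ they are those of \cite{GJ}. All four are positive definite. For $P,Q\ge0$, let $s_i(P,Q)$ be the square roots of the eigenvalues of $PQ$ in decreasing order. They are monotone in $P$ and in $Q$, so
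\[
\sigma_i^\Omega:=s_i(W_c^\Omega,W_o^\Omega)\ \le\ \nu_i:=s_i(W_c^\Omega,W_o)\ \le\ \sigma_i=s_i(W_c,W_o).
\]
Let $\Delta>0$ be the distance from the spectrum of $A$ to $\{\jmath\varpi_1,\jmath\varpi_2\}$, and put $\Lambda=n\max\{1,\varpi_d/\Delta\}$. Let $\cE_r$ be the infimum of $\|G-H\|_\Omega$ over all complex models $H$ of order at most $r$, stable or not.

Our main result, Theorem~\ref{main}, constructs for every $r<n$ a stable model of order $r$ with
\begin{equation}\label{intro}
\|G-G_r\|_\Omega\le4\sqrt{2\kappa}\sum_{i>r}\nu_i,\qquad \kappa\le\log\Big(1+\frac{40n\varpi_d}{\Delta}\Big).
\end{equation}
As in \cite{DB}, the model is in general complex unless $G$ is real and $\Omega$ is symmetric. If $\min\{m,p\}=1$, Theorem~\ref{abs} gives another stable model for which the factor is $\sqrt2\pi$. Theorem~\ref{near} bounds the error at order $r+(m+p)\lceil\log(9\Lambda)\log(3/\epsilon)\rceil$, when this is below $n$, by
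\[
8\sqrt\kappa\Big(\sum_{i\ge r}\cE_i+\epsilon\sum_i\nu_i\Big).
\]
We know of no earlier stability-preserving method with in-band bounds of these kinds. The numbers $\nu_i$ cannot simply be replaced by $\sigma_i^\Omega$, whatever stable model is used (Example~\ref{ex2}). Table~\ref{tab} compares Theorem~\ref{main} with \cite{DB}.

\begin{table}[ht]
\centering\small
\caption{Two stability-preserving interval methods}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}\hline
 & Du and Benner \cite{DB} & Theorem~\ref{main}\\\hline
In-band bound uses & the models of orders $r,\dots,n$ & the full model only\\
Out-of-band bound uses & the full and reduced models & the full model only\\
Comparison with best errors & not given & Theorem~\ref{near}\\
Error in Example~\ref{ex1} ($m=1$, $r=n-1$) & at least $c\,\varpi_d$ & $O(\varpi_d^{\,n})$\\\hline
\end{tabular}
\end{table}

We borrow from \cite{DB} the plan of truncating an extended system and transforming back, from \cite{TG,Ell} the transformation, and from \cite{Enns} the use of one unweighted Gramian. The key observation is that $W_o$ satisfies both a Stein and a Lyapunov inequality for the transformed state matrix. The first controls the in-band error, and the second keeps the poles stable.

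Section 2 collects three tools. Section 3 develops the method, Section 4 refines its error bound, and Section 5 treats examples analytically.

\medskip\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean or operator norm, $e_k$ is the $k$th unit vector, and $Z_k=[I_k\ \ 0]\in\mathbb R^{k\times n}$. Logarithms are natural, and square roots and arctangents are principal. A matrix is Schur if its spectrum lies in the open unit disc. We write $\mathbb D_+=\{w:|w|<1,\ \re w>0\}$.

\section{Fundamental Tools}

The first lemma is a rank-one form of the discrete-time truncation bound \cite{AF,HP}. We need this form because it does not refer to particular input and output matrices.

\begin{lemma}\label{trunc}
Let $\hA\in\mathbb C^{n\times n}$ be Schur and $\Sigma=\diag(\tau_1,\dots,\tau_n)>0$. Suppose that
\[
Y_o=\Sigma-\hA^*\Sigma\hA\ge0,\qquad Y_c=\Sigma-\hA\Sigma\hA^*\ge0 .
\]
Then every $\hA_k=Z_k\hA Z_k^T$ is Schur. Put $R_k(\zeta)=Z_k^T(\zeta I-\hA_k)^{-1}Z_k$ and $R_0=0$. For $|\zeta|\ge1$ and $1\le k\le n$ there are vectors $u_k,v_k$ with
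\[
R_k(\zeta)-R_{k-1}(\zeta)=u_kv_k^*,\qquad u_k^*Y_ou_k\le2\tau_k,\qquad v_k^*Y_cv_k\le2\tau_k .
\]
\end{lemma}

\begin{proof}
Pad an eigenvector of $\hA_k$, with eigenvalue $w$, by zeros to obtain $x\in\mathbb C^n$. Then $\hA x=wx+z$ with $Z_kz=0$, and $0\le x^*Y_ox=(1-|w|^2)x^*\Sigma x-z^*\Sigma z$. If $|w|\ge1$, then $z=0$ and $w$ is an eigenvalue of $\hA$, which is impossible.

Now put $x=R_ke_k$, $y=R_k^*e_k$ and
\[
\rho=e_k^TR_ke_k=\det(\zeta I-\hA_{k-1})/\det(\zeta I-\hA_k)\ne0 .
\]
Block inversion gives $R_k-R_{k-1}=\rho^{-1}xy^*$. The first $k$ entries of $\hA x$ are those of $\zeta x-e_k$. Hence
\[
x^*Y_ox\le\sum_{i<k}\tau_i(1-|\zeta|^2)|x_i|^2+\tau_k\big(|\rho|^2-|\zeta\rho-1|^2\big)\le2\tau_k|\rho| .
\]
The last step is clear if $|\rho|\le1$, and follows from $|\zeta\rho-1|\ge|\rho|-1$ otherwise. The same argument for $\hA^*$ and $\bar\zeta$ gives $y^*Y_cy\le2\tau_k|\rho|$. Take $u_k=|\rho|^{1/2}\rho^{-1}x$ and $v_k=|\rho|^{-1/2}y$.
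\end{proof}

The second lemma adapts the usual commutator description of Hankel operators. For a rational matrix $H$ without poles on $\jmath\Omega$, let $\cL_H:L^2(\Omega;\mathbb C^m)\to L^2(\Omega;\mathbb C^p)$ be the integral operator with the Loewner kernel
\begin{equation}\label{kernel}
\frac{H(\jmath y)-H(\jmath x)}{2\pi\jmath\,(x-y)} .
\end{equation}
For $H=G$, the same kernel defines $\cL^S:L^2(\Omega;\mathbb C^m)\to L^2(S;\mathbb C^p)$ for every measurable $S$.

\begin{lemma}\label{loew}
We have $\|\cL_H\|\le\|H\|_\Omega$. If $H$ has a realization of order $r$, then $\cL_H$ has rank at most $r$. The operator $\cL^S$ has rank at most $n$ and singular values $s_i(W_c^\Omega,W_o^S)$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the Hilbert transform compressed to $\Omega$, which is a contraction, and let $\mathcal M$ be multiplication by $H(\jmath\,\cdot)$. Then $\cL_H=(\mathcal T\mathcal M-\mathcal M\mathcal T)/(2\jmath)$, which gives the norm bound. For $G$, the kernel equals $\frac1{2\pi}C(\jmath xI-A)^{-1}(\jmath yI-A)^{-1}B$. Thus $\cL^S=\mathcal O\mathcal R$ factors through $\mathbb C^n$ with $\mathcal R\mathcal R^*=W_c^\Omega$ and $\mathcal O^*\mathcal O=W_o^S$. The same factorization for a minimal realization of $H$ bounds the rank of $\cL_H$.
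\end{proof}

\begin{lemma}[Beckermann and Townsend {\cite[Section 3]{BT}}]\label{zol}
For $0<a<b$ and $k\ge1$ there is a rational function $h$ of degree at most $k$ with
\[
\frac{\sup_{[a,b]}|h|}{\inf_{[-b,-a]}|h|}\le4\exp\Big(-\frac{\pi^2k}{\log(4b/a)}\Big).
\]
\end{lemma}

\section{Stable Balanced Truncation over a Known Frequency Interval}

The substitution
\begin{equation}\label{norm}
(A,B,C,D)\ \mapsto\ \big(\varpi_d^{-1}(A-\jmath\varpi_cI),\ \varpi_d^{-1/2}B,\ \varpi_d^{-1/2}C,\ D\big)
\end{equation}
replaces $G(s)$ by $G(\jmath\varpi_c+\varpi_ds)$ and $\Omega$ by $[-1,1]$. It preserves stability, the four Gramians $W_c,W_o,W_c^\Omega,W_o^\Omega$, the errors $\cE_r$ and the ratio $\varpi_d/\Delta$. All constructions in Sections 3 and 4 are applied to the normalized data, and \eqref{norm} is undone for the reduced model. In the proofs we take $\Omega=[-1,1]$ unless the interval is being varied.

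For $0<|w|<1$ define
\[
J(w)=\tfrac12(w-w^{-1}),\qquad \varphi(w)=\sqrt2\,w\,(1+w^2)^{-1/2},
\]
and use the same formula for $J$ at every $w\neq0$. The two solutions of $J(w)=\lambda$ have product $-1$, and they are unimodular exactly when $\lambda\in\jmath[-1,1]$. Moreover, $\re J(w)=\frac12(1-|w|^{-2})\re w$. Therefore $J$ maps $\mathbb D_+$ bijectively onto the open left half-plane. Its inverse there is $\lambda+(\lambda^2+1)^{1/2}$, because $w-J(w)=\frac12(w+w^{-1})$ has positive real part and square $J(w)^2+1$.

\begin{definition}[Extended system]
The extended system of \eqref{sys} is
\begin{equation}\label{ext}
\hA=A+(A^2+I)^{1/2},\quad \hB=\varphi(\hA)B,\quad \hC=C\varphi(\hA),\quad \hD=D+\hC\hA^{-1}\hB .
\end{equation}
Conversely, the \emph{pull-back} of any quadruple $(\hA,\hB,\hC,\hD)$ with $\hA$ Schur and invertible is
\begin{equation}\label{pull}
\big(J(\hA),\ \varphi(\hA)^{-1}\hB,\ \hC\varphi(\hA)^{-1},\ \hD-\hC\hA^{-1}\hB\big).
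\end{equation}
\end{definition}

The matrix $\hA$ in \eqref{ext} has its spectrum in $\mathbb D_+$, and the pull-back of \eqref{ext} is \eqref{sys}. The next identity is the Faber transform of an interval \cite{Ell,TG} in state-space form.

\begin{proposition}\label{faber}
Let $\hA$ be Schur and invertible, $F(\zeta)=\hC(\zeta I-\hA)^{-1}\hB$, and $\zeta'=-1/\zeta$. The transfer function $H$ of the pull-back satisfies
\[
H(J(\zeta))=\hD+F(\zeta)+F(\zeta').
\]
The pull-back has no poles on $\jmath[-1,1]$, and it is stable if the spectrum of $\hA$ lies in $\mathbb D_+$.
\end{proposition}

\begin{proof}
From $\zeta+\zeta'=2J(\zeta)$ and $(\zeta-w)(\zeta'-w)=-2w\,(J(\zeta)-J(w))$ we obtain
\[
\frac1{J(\zeta)-J(w)}=\varphi(w)^2\Big(\frac1w+\frac1{\zeta-w}+\frac1{\zeta'-w}\Big).
\]
Substitute $\hA$ for $w$. The remaining assertions are the mapping properties of $J$.
\end{proof}

From now on $(\hA,\hB,\hC,\hD)$ and $F$ belong to the extended system \eqref{ext}.

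\begin{definition}[Extended Lyapunov equations]
The matrices $\hW_c$, $X$ and $Y$ are given by
\begin{equation}\label{gram}
\hW_c-\hA\hW_c\hA^*=\hB\hB^*,\qquad X=\hA^*W_o+W_o\hA,\qquad Y=W_o-\hA^*W_o\hA .
\end{equation}
\end{definition}

Here $W_o$ is the Gramian of the original pair $(A,C)$. The next statement is analogous to the sector property of square roots of accretive operators \cite{Kato}.

\begin{proposition}\label{XY}
The matrices $X$ and $Y$ are positive definite, and
\begin{equation}\label{two}
X-\hA^*X\hA=\hA^*Y+Y\hA=2\hA^*C^*C\hA .
\end{equation}
\end{proposition}

\begin{proof}
Insert $A=J(\hA)$ into $A^*W_o+W_oA=-C^*C$, and multiply by $-2\hA^*$ on the left and by $\hA$ on the right. This gives
\[
\hA^*W_o+W_o\hA-(\hA^*)^2W_o\hA-\hA^*W_o\hA^2=2\hA^*C^*C\hA,
\]
which is \eqref{two}. Every eigenvector of $\hA$ is an eigenvector of $A$, so $(\hA,C\hA)$ is observable. Since $\hA$ is Schur and $-\hA$ is Hurwitz, \eqref{two} implies $X>0$ and $Y>0$.
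\end{proof}

We can therefore define the coordinate-independent constants
\begin{equation}\label{const}
\kappa=\|\hC Y^{-1}\hC^*\|,\qquad \mu=2\,\|\hC X^{-1/2}\|\,\|X^{-1/2}W_o\hB\| .
\end{equation}
In particular, $\kappa$ is the least number with $\hC^*\hC\le\kappa Y$. It can be bounded using only the poles, however non-normal $A$ is.

\begin{proposition}\label{kap}
$\kappa\le\log(1+40n\varpi_d/\Delta)$.
\end{proposition}

\begin{proof}
Put $b=n/\Delta$, recalling that $\varpi_d=1$. Let $x^*Yx=1$ and $f(z)=\sqrt2\,C\hA(zI+\hA)^{-1}x$. By \eqref{two} and Parseval's identity,
\begin{equation}\label{pars}
\int_{\mathbb R}\|f(\jmath y)\|^2dy=2\pi .
\end{equation}
For $w\in\mathbb D_+$, the substitution $v=\sqrt{y^2-1}$ gives
\[
(1+w^2)^{-1/2}=\frac2\pi\int_0^\infty\frac{dv}{v^2+1+w^2}
=\frac{\jmath}{\pi}\int_1^\infty\Big(\frac1{w+\jmath y}-\frac1{w-\jmath y}\Big)\frac{dy}{\sqrt{y^2-1}} .
\]
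The convergence is locally uniform, so we may substitute $\hA$ and obtain
\begin{equation}\label{Cx}
\|\hC x\|\le\frac1\pi\int_1^\infty\frac{\|f(\jmath y)\|+\|f(-\jmath y)\|}{\sqrt{y^2-1}}\,dy .
\end{equation}

Let $w_1,\dots,w_n$ be the eigenvalues of $\hA$, and $\lambda_i=J(w_i)$. Each entry of $f$ is strictly proper with denominator $\prod_i(z+w_i)$. The space of such functions has the Takenaka--Malmquist basis
\[
\frac{\sqrt{2\re w_i}}{z+w_i}\prod_{l<i}\frac{z-\bar w_l}{z+w_l},\qquad i=1,\dots,n,
\]
which is orthonormal for $dy/2\pi$ on the imaginary axis. For $y\ge1$ we have $|w_i\pm\jmath y|\ge\frac{1+y}2|w_i\pm\jmath|$. Indeed, $(w_i\pm\jmath y)/(w_i\pm\jmath)=1+(y-1)/(1\mp\jmath w_i)$ and $\re(1\mp\jmath w_i)^{-1}>\frac12$. Also $(w_i\pm\jmath)^2=2w_i(\lambda_i\pm\jmath)$. The Cauchy--Schwarz inequality in the basis above now gives
\begin{equation}\label{point}
\|f(\pm\jmath y)\|^2\le\sum_i\frac{2\re w_i}{|w_i\pm\jmath y|^2}
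\le\frac4{(1+y)^2}\sum_i\frac1{|\lambda_i\pm\jmath|}\le\frac{4b}{(1+y)^2}.
\end{equation}

Put $t=(y-1)/(y+1)$, so that
\[
\frac{2\,dy}{(1+y)\sqrt{y^2-1}}=\frac{dt}{\sqrt t},\qquad \frac{dy}{y^2-1}=\frac{dt}{2t}.
\]
Let $\epsilon=1/(1+40b)$. In \eqref{Cx}, use \eqref{point} where $t\le\epsilon$, and Cauchy--Schwarz with \eqref{pars} where $t>\epsilon$. Since $40b\epsilon\le\log(1+40b)$,
\[
\|\hC x\|\le\frac4\pi\sqrt{b\epsilon}+\sqrt{\frac2\pi\log\frac1\epsilon}
\le\Big(\frac4{\pi\sqrt{40}}+\sqrt{\frac2\pi}\Big)\sqrt{\log(1+40b)} .
\]
The constant in parentheses is less than $0.2014+0.7979<1$.
\end{proof}

We next relate the extended system to the frequency-limited Gramian. Let $\Theta=2\arctan\hA$, whose eigenvalues have real parts in $(0,\pi/2)$. For $t>0$ put
\[
\hC_t=\hC\,t^{\Theta/\pi},\qquad \hB_t=t^{-\Theta/\pi}\hB .
\]

\begin{proposition}\label{mellin}
a) $W_c^\Omega\le\hW_c\le2W_c^\Omega$.

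b) The following representations hold:
\[
Y=\frac2\pi\int_0^\infty\hC_t^*\hC_t\,\frac{dt}{t(1+t^2)},\qquad
W_c^\Omega-\hA W_c^\Omega\hA^*=\frac4\pi\int_0^\infty\hB_t\hB_t^*\,\frac{t\,dt}{(1+t^2)^2}.
\]
\end{proposition}

\begin{proof}
Let $V_t=t^{\Theta/\pi}(\sin\Theta)B$. Along with b) we prove
\begin{equation}\label{rep}
W_c^\Omega=\frac1\pi\int_0^\infty V_tV_t^*\frac{dt}{(1+t)^2},\qquad
\hW_c=\frac1\pi\int_0^\infty V_tV_t^*\frac{dt}{1+t^2}.
\end{equation}
Part a) then follows from $1+t^2\le(1+t)^2\le2(1+t^2)$.

Cauchy's formula gives $\|t^{\Theta/\pi}\|\le c\max\{t^\epsilon,t^{1/2-\epsilon}\}$ for some $c$ and some $\epsilon\in(0,\frac14)$, locally uniformly in the Hurwitz matrix $A$. All four integrals therefore converge and are continuous in $A$. The identities respect changes of coordinates, so it suffices to treat $A=\diag(\lambda_i)$.

If $w=\tan(\theta/2)\in\mathbb D_+$ with $0<\re\theta<\pi/2$, and $\lambda=J(w)$, then
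\[
\lambda=-\cot\theta,\qquad\varphi(w)=\sqrt2\sin\frac\theta2,\qquad\int_{-1}^1\frac{d\omega}{\jmath\omega-\lambda}=2\theta .
\]
These identities are elementary for real $\theta$ and extend analytically. Fix $i,l$ and put $\alpha=\theta_i$, $\beta=\bar\theta_l$ and $u=\alpha+\beta$. Then $0<\re u<\pi$, and
\[
\frac{-1}{\lambda_i+\bar\lambda_l}=\frac{\sin\alpha\sin\beta}{\sin u},\qquad
1-w_i\bar w_l=\frac{\cos(u/2)}{\cos(\alpha/2)\cos(\beta/2)} .
\]
Using partial fractions for $W_c^\Omega$, we find
\begin{align*}
(W_c^\Omega)_{il}&=\frac{u\sin\alpha\sin\beta}{\pi\sin u}(BB^*)_{il},&
(\hW_c)_{il}&=\frac{\sin\alpha\sin\beta}{2\cos(u/2)}(BB^*)_{il},\\
(W_c^\Omega-\hA W_c^\Omega\hA^*)_{il}&=\frac{u}{\pi\sin(u/2)}(\hB\hB^*)_{il},&
Y_{li}&=\frac1{\sin(u/2)}(\hC^*\hC)_{li}.
\end{align*}
These are the entries of the four integrals, by Euler's formulas
\[
\int_0^\infty\frac{s^{a-1}ds}{1+s}=\frac\pi{\sin\pi a}\quad(0<\re a<1),\qquad
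\int_0^\infty\frac{s^a\,ds}{(1+s)^2}=\frac{\pi a}{\sin\pi a}\quad(|\re a|<1).
\]
Use $s=t$ for $W_c^\Omega$ and $s=t^2$ for the other three.
\end{proof}

\begin{definition}[Mixed balanced realization]
The realization is \emph{mixed balanced} if
\[
\hW_c=W_o=\Sigma=\diag(\tau_1,\dots,\tau_n),\qquad\tau_1\ge\dots\ge\tau_n .
\]
\end{definition}

Both matrices are positive definite, so such coordinates exist. We have $\tau_i=s_i(\hW_c,W_o)$, and Proposition~\ref{mellin} gives $\nu_i\le\tau_i\le\sqrt2\,\nu_i$.

\begin{theorem}[Stable truncation over an interval]\label{main}
Let \eqref{sys} be minimal, stable and mixed balanced, and let $0\le r<n$. Let $G_r$ be the pull-back \eqref{pull} of
\begin{equation}\label{red}
\big(Z_r\hA Z_r^T,\ Z_r\hB,\ \hC Z_r^T,\ \hD\big).
\end{equation}
With $\kappa\le\log(1+40n\varpi_d/\Delta)$ and $\mu$ given by \eqref{const}, the following hold.

1) $G_r$ is well defined and its state matrix is Hurwitz. If the original data are real and $\varpi_1=-\varpi_2$, all matrices can be taken real.

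2) Inside the interval,
\begin{equation}\label{inband}
\|G-G_r\|_\Omega\le4\sqrt\kappa\sum_{i=r+1}^n\tau_i\le4\sqrt{2\kappa}\sum_{i=r+1}^n\nu_i .
\end{equation}

3) Outside the interval,
\[
\|G(\jmath\omega)-G_r(\jmath\omega)\|\le2\sqrt\kappa\sum_{i=r+1}^n\tau_i+\mu\qquad(\omega\in\mathbb R\setminus\Omega).
\]
\end{theorem}

\begin{proof}
1) Lemma~\ref{trunc} applies with $Y_o=Y$ and $Y_c=\hB\hB^*$, so $\hA_r$ is Schur. With $\Sigma_r=Z_r\Sigma Z_r^T$, Proposition~\ref{XY} gives
\[
\hA_r^*\Sigma_r+\Sigma_r\hA_r=Z_rXZ_r^T>0 .
\]
Thus the spectrum of $\hA_r$ lies in $\mathbb D_+$, and Proposition~\ref{faber} gives stability. If $\varpi_c=0$, then \eqref{norm}, \eqref{ext} and \eqref{pull} preserve real matrices, and real Gramians can be balanced by a real transformation.

2) Let $E(\zeta)=\hC(R_n(\zeta)-R_r(\zeta))\hB$. By Proposition~\ref{faber},
\begin{equation}\label{err}
(G-G_r)(J(\zeta))=E(\zeta)+E(\zeta').
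\end{equation}
For $|\zeta|\ge1$, Lemma~\ref{trunc} and $\hC^*\hC\le\kappa Y$ yield
\begin{equation}\label{E}
\|E(\zeta)\|\le\sum_{k>r}\|\hC u_k\|\,\|\hB^*v_k\|\le2\sqrt\kappa\sum_{k>r}\tau_k .
\end{equation}
Each point of $\jmath\Omega$ equals $J(\zeta)$ with $|\zeta|=|\zeta'|=1$. This proves \eqref{inband}.

3) If $|\omega|>1$, then $\jmath\omega=J(\zeta)$ with $\zeta$ imaginary and $|\zeta|>1$. By \eqref{err} and \eqref{E}, it suffices to show $\|E(\zeta')\|\le\mu$. Since $\zeta'$ is imaginary, $K=\Sigma(\hA-\zeta'I)$ satisfies $K+K^*=X$. Put
\[
N_k=Z_k^T(Z_kKZ_k^T)^{-1}Z_k=-R_k(\zeta')\Sigma^{-1}.
\]
Then $N_k^*XN_k=N_k+N_k^*$, so $U_k=I-X^{1/2}N_kX^{1/2}$ is unitary. The claim follows from
\[
E(\zeta')=\hC X^{-1/2}(U_n-U_r)X^{-1/2}\Sigma\hB.\qedhere
\]
\end{proof}

\begin{proposition}\label{rate}
Fix $G$, $\varpi_c$ and $r$. As $\varpi_d\to0$, both bounds in \eqref{inband} are $O(\varpi_d^{\lfloor r/m\rfloor+1})$.
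\end{proposition}

\begin{proof}
Work in fixed state coordinates, so that $W_o$ does not depend on $\varpi_d$. Let $k=\lfloor r/m\rfloor$ and $q=\|W_o^{1/2}\hA W_o^{-1/2}\|$. By \eqref{gram}, $\hW_c-\hA^k\hW_c(\hA^*)^k$ has rank at most $km$. Weyl's inequality gives $\tau_{r+1}\le\tau_{km+1}\le q^k\tau_1$.

The small solution of $J(w)=\lambda$ is analytic in $1/\lambda$ near $0$ and vanishes there. The inverse of the normalized state matrix is $O(\varpi_d)$, so $q=O(\varpi_d)$. Also $\tau_1^2\le2\|W_c^\Omega\|\|W_o\|=O(\varpi_d)$, and $\kappa=O(\varpi_d)$ by Proposition~\ref{kap}. Hence $\sqrt\kappa\,\nu_{r+1}\le\sqrt\kappa\,\tau_{r+1}=O(\varpi_d^{k+1})$.
\end{proof}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (mixed balanced truncation).

\noindent\emph{Input:} a minimal stable $(A,B,C,D)$, the interval $\Omega$, and an order or a tolerance.

\noindent\textbf{Step 1.} Normalize by \eqref{norm} and form the extended system \eqref{ext}.

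\noindent\textbf{Step 2.} Compute $W_o$, $\hW_c$ and $\kappa$, and balance the pair $(\hW_c,W_o)$. If a tolerance is given, choose $r$ from \eqref{inband}.

\noindent\textbf{Step 3.} Truncate as in \eqref{red}, pull back by \eqref{pull}, and undo \eqref{norm}.

\noindent\emph{Output:} a stable model $G_r$.
\smallskip\hrule\medskip

\begin{remark}
The algorithm has no tuning parameter and needs no gap between $\tau_r$ and $\tau_{r+1}$. Besides matrix square roots, it requires one Lyapunov and one Stein equation. Applying it to $G^T$ exchanges the roles of the Gramians and replaces $m$ by $p$ in Proposition~\ref{rate}. The constant $\mu$ does not decrease with $r$, so part 3) limits the out-of-band error but does not make it small.
\end{remark}

\section{Absolute Constants and Comparison with Best Approximation}

The factor $\sqrt\kappa$ arises because $Y$ is compared with the single matrix $\hC^*\hC$. By Proposition~\ref{mellin}, $Y$ is an integral over the family $\hC_t^*\hC_t$, and every triple $(\hA,\hB_t,\hC_t)$ realizes the same function $F$. Averaging the truncations of these triples removes the factor.

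\begin{theorem}[An absolute constant]\label{abs}
Let \eqref{sys} be minimal and stable, and let $0\le r<n$. There is a stable model $\tilde G_r$ of order at most $r\min\{m,p\}$ with
\[
\|G-\tilde G_r\|_\Omega\le\sqrt2\,\pi\sum_{i=r+1}^n\nu_i .
\]
In particular, the order is at most $r$ if there is one input or one output. The model can be taken real if the data are real and $\varpi_1=-\varpi_2$.
\end{theorem}

\begin{proof}
Choose coordinates with $W_c^\Omega=W_o=\diag(\nu_i)$. By Proposition~\ref{mellin}b), Lemma~\ref{trunc} applies with $Y_o=Y$ and $Y_c=W_c^\Omega-\hA W_c^\Omega\hA^*$. As before, $X>0$ places the spectrum of $\hA_r$ in $\mathbb D_+$. The function $\chi(t)=(1+t^2)^{-3/2}$ has integral one over $(0,\infty)$. Define
\[
\tilde F_r(\zeta)=\int_0^\infty\hC_tR_r(\zeta)\hB_t\,\chi(t)\,dt .
\]
The product of the two densities in Proposition~\ref{mellin}b) is $8\pi^{-2}\chi^2$. By Cauchy--Schwarz, for all vectors $u,v$,
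\[
\int_0^\infty\|\hC_tu\|\,\|\hB_t^*v\|\,\chi(t)\,dt\le\frac\pi{2\sqrt2}\,(u^*Y_ou)^{1/2}(v^*Y_cv)^{1/2}.
\]
In particular, the integral defining $\tilde F_r$ converges. Since $\Theta$ commutes with $\hA$, we have $\hC_tR_n\hB_t=F$ for every $t$. Lemma~\ref{trunc} therefore gives
\[
\|F(\zeta)-\tilde F_r(\zeta)\|\le\frac\pi{\sqrt2}\sum_{k>r}\nu_k\qquad(|\zeta|=1).
\]
The matrix $\det(\zeta I-\hA_r)\tilde F_r(\zeta)$ is a polynomial of degree less than $r$. Hence $\tilde F_r$ has a block companion realization of order $r\min\{m,p\}$ with spectrum in $\mathbb D_+$. Append the feedthrough $\hD$ and let $\tilde G_r$ be the pull-back. Proposition~\ref{faber} gives stability and the bound. In the real symmetric case every matrix used is real.
\end{proof}

The numbers $\nu_i$ still depend on frequencies outside $\Omega$. We now show that a small number of extra states removes this dependence up to any tolerance. Part 1) of the next theorem combines the classical arguments of \cite{Glover,TG,Ell} with Proposition~\ref{mellin}a). Part 2) uses the displacement-rank technique of \cite{BT}.

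\begin{theorem}[Comparison with arbitrary models]\label{near}
Let \eqref{sys} be minimal and stable, and let $0\le r<n$.

1) The best error without a stability constraint satisfies
\[
\sigma_{r+1}^\Omega\le\cE_r\le8\sum_{i=r+1}^n\sigma_i^\Omega .
\]

2) Let $0<\epsilon<1$, $k=\lceil\log(9\Lambda)\log(3/\epsilon)\rceil$ and $r'=r+k(m+p)$. If $r'<n$, the stable model of Theorem~\ref{main} satisfies
\[
\|G-G_{r'}\|_\Omega\le8\sqrt\kappa\Big(\sum_{i=r+1}^n\sigma_i^\Omega+\epsilon\sum_{i=1}^n\nu_i\Big)
\le8\sqrt\kappa\Big(\sum_{i=r}^{n-1}\cE_i+\epsilon\sum_{i=1}^n\nu_i\Big).
\]
For the model $\tilde G_{r'}$ of Theorem~\ref{abs}, the same holds with $2\pi$ in place of $8\sqrt\kappa$.
\end{theorem}

\begin{proof}
1) If $H$ has order at most $r$ and no poles on $\jmath\Omega$, Lemma~\ref{loew} gives
\[
\sigma_{r+1}^\Omega\le\|\cL_G-\cL_H\|\le\|G-H\|_\Omega .
\]
For the upper bound, let $\hW_o-\hA^*\hW_o\hA=\hC^*\hC$. Proposition~\ref{mellin}a) for $G^T$ gives $W_o^\Omega\le\hW_o\le2W_o^\Omega$, so $s_i(\hW_c,\hW_o)\le2\sigma_i^\Omega$. Balance $(\hW_c,\hW_o)$ and truncate. By Lemma~\ref{trunc}, the truncated state matrix is Schur, and the error in $F$ on the unit circle is at most $4\sum_{i>r}\sigma_i^\Omega$. An arbitrarily small perturbation makes that matrix invertible. Pulling back at most doubles the error.

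2) We first enlarge $\Omega$ slightly at the cost of a factor two in $W_o^\Omega$. Put
\[
\ell=\frac1{4\Lambda},\qquad\delta=\frac{\ell}{16n^2},\qquad\Omega'=[-1-\delta,1+\delta].
\]
For $x\in\mathbb C^n$ write $f(\omega)=C(\jmath\omega I-A)^{-1}x=N(\omega)/q(\omega)$, where $q(\omega)=\det(\jmath\omega I-A)$ and $\deg N<n$. Since $\ell\le\Delta/(4n)$, we have $\frac34\le|q(\omega)/q(1)|\le e^{1/4}$ for $|\omega-1|\le\ell$. Thus $|q|^2$ varies there by a factor less than $3$.

Expand $N$ in Legendre polynomials on $[1-\ell,1]$. A point $\omega\in[1,1+\delta]$ corresponds to the argument $1+2(\omega-1)/\ell=\cosh a$ with $0\le a\le1/(2n)$. Laplace's integral gives $|P_i(\cosh a)|\le e^{ia}$, so
\[
\|N(\omega)\|^2\le\sum_{i=0}^{n-1}\frac{2i+1}{\ell}e^{2ia}\int_{1-\ell}^1\|N\|^2\le\frac{en^2}{\ell}\int_{1-\ell}^1\|N\|^2 .
\]
It follows that $\int_1^{1+\delta}\|f\|^2\le\frac{3e}{16}\int_{1-\ell}^1\|f\|^2$. The same estimate holds at $-1$. Since $3e/16<1$ and $\ell\le\frac14$,
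\begin{equation}\label{remez}
W_o^{\Omega'}\le2W_o^\Omega .
\end{equation}

Next let $\Gamma=\mathbb R\setminus\Omega'$, $\beta=\sqrt{1+\delta}$ and $b=(\beta+1)/(\beta-1)$. The map $x\mapsto(\beta+x)/(\beta-x)$ sends $\Omega$ onto $[1/b,b]$ and $\Gamma$ into $[-b,-1/b]$. Moreover,
\[
2b=2(\beta+1)^2/\delta\le9/\delta=576n^2\Lambda\le(9\Lambda)^3 .
\]
Lemma~\ref{zol} therefore supplies polynomials $h_1,h_2$ of degree at most $k$ such that $h=h_1/h_2$ satisfies
\[
\frac{\sup_\Omega|h|}{\inf_\Gamma|h|}\le4\exp\Big(-\frac{\pi^2k}{6\log(9\Lambda)}\Big)\le\frac{4\epsilon}3\le\sqrt2\,\epsilon .
\]
Let $\mathcal K=h^{-1}\cL^\Gamma h$, where $h$ and $h^{-1}=1/h$ act by multiplication. Its trace norm is at most $\sqrt2\,\epsilon\sum_i\nu_i$. By \eqref{kernel}, the kernel of $\cL^\Gamma-\mathcal K$ is
\[
\frac{G(\jmath y)-G(\jmath x)}{2\pi\jmath\,h_1(x)h_2(y)}\cdot\frac{h_1(x)h_2(y)-h_1(y)h_2(x)}{x-y}.
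\]
The second factor is a polynomial of degree less than $k$ in $x$. Hence the term containing $G(\jmath y)$ has rank at most $kp$, and the term containing $G(\jmath x)$ has rank at most $km$.

The sum of the singular values after the $r$th is the trace-norm distance to the operators of rank at most $r$. Apply this to $\cL^{\mathbb R}=\cL^{\Omega'}+(\cL^\Gamma-\mathcal K)+\mathcal K$, with functions extended by zero. Lemma~\ref{loew} and \eqref{remez} give
\[
\sum_{i>r'}\nu_i\le\sum_{i>r}s_i(W_c^\Omega,W_o^{\Omega'})+\sqrt2\,\epsilon\sum_i\nu_i
\le\sqrt2\Big(\sum_{i>r}\sigma_i^\Omega+\epsilon\sum_i\nu_i\Big).
\]
Theorems~\ref{main} and~\ref{abs}, together with part 1), complete the proof.
\end{proof}

\section{Examples}

In this section the data are not normalized. In each example $G$ and $\varpi_c$ are fixed, and $\varpi_d\to0$.

\begin{example}[Comparison with Du and Benner]\label{ex1}
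Let
\[
M=\big[\varpi_d^2(\jmath\varpi_1I-A)^{-1}(\jmath\varpi_2I-A)^{-1}\big]^{1/2}.
\]
The interval-type model $G_r^{\rm DB}$ of \cite{DB} is chosen so that $(A_r,M_rB_r,C_rM_r)$ is the standard balanced truncation of $(A,MB,CM)$, where $M_r$ is formed from $A_r$ in the same way. Whatever $D_r$ is, the resolvent identity shows that $E=G-G_r^{\rm DB}$ satisfies
\[
E(\jmath\varpi_1)-E(\jmath\varpi_2)=\frac{2\jmath}{\varpi_d}\big(CM^2B-C_rM_r^2B_r\big)=2\jmath\varpi_d\,C_2B_2 .
\]
Here $B_2,C_2$ are the discarded blocks in a standard balanced realization of $(A,\varpi_d^{-2}M^2B,C)$. Hence $\|E\|_\Omega\ge\varpi_d\|C_2B_2\|$.

The last triple converges to the minimal triple $(A,(\jmath\varpi_cI-A)^{-2}B,C)$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the Hankel singular values of this limit. Assume that $\gamma_{n-1}>\gamma_n$, and take $r=n-1$. We have $C_2B_2=C\Pi\,\varpi_d^{-2}M^2B$, where $\Pi$ is the spectral projector of the Gramian product for its smallest eigenvalue. So $C_2B_2$ converges to the product $c_nb_n$ of the last output column and the last input row of the balanced limit.

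This product is nonzero. Indeed, the balanced Lyapunov equations give $\|b_n\|=\|c_n\|$. If both vanished, the same equations would give
\[
\gamma_na_{in}+\gamma_i\bar a_{ni}=\gamma_ia_{in}+\gamma_n\bar a_{ni}=0\qquad(i<n).
\]
Then $a_{in}=a_{ni}=0$, contradicting minimality. By Proposition~\ref{rate}, for some $c>0$ and all small $\varpi_d$,
\[
\|G-G_{n-1}^{\rm DB}\|_\Omega\ge c\,\varpi_d,\qquad
\|G-G_{n-1}\|_\Omega\le4\sqrt\kappa\,\tau_n=O\big(\varpi_d^{\lceil n/m\rceil}\big).
\]
If $n>m$, our a priori bound is therefore eventually smaller than the actual error of $G_{n-1}^{\rm DB}$, by an unbounded factor.
\end{example}

\begin{example}[The cost of stability]\label{ex2}
Let $r\ge1$, $\varpi_c=0$ and
\[
G(s)=s^rg(s),\qquad g(s)=\frac{1+(r+2)s}{(1+s)^{r+1}}=1+s+O(s^2).
\]
This system is stable and has order $r+1$. Let $T$ be the Taylor polynomial of $1/g$ of degree $r$. Its leading coefficient is $(1-(-r-1)^{r+1})/(r+2)\ne0$, so $s^r/T(s)$ is a proper model of order $r$. Therefore
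\[
\sum_{i>r}\sigma_i^\Omega=\sigma_{r+1}^\Omega\le\cE_r=O(\varpi_d^{2r+1}).
\]

We claim that, for some $c>0$ and all small $\varpi_d$, every \emph{stable} model of order at most $r$ has in-band error at least $c\,\varpi_d^{r+1}$. Otherwise, along a sequence $\varpi_d\to0$, there are stable models $H$ with error $o(\varpi_d^{r+1})$. Write $\varpi_d^{-r}H(\varpi_dz)=N(z)/q(z)$, where both degrees are at most $r$, the zeros $z_i$ of $q=\sum_k q_kz^k$ lie in the open left half-plane, and $\max_{\jmath[-1,1]}|q|=1$. Then
\[
z^r(1+\varpi_dz)q(z)-N(z)=o(\varpi_d)
\]
uniformly on $\jmath[-1,1]$, and hence coefficientwise. This gives $q_k+\varpi_dq_{k-1}=o(\varpi_d)$ for $1\le k\le r$. The coefficients of $q$ are bounded, so $q_k\to0$ for $k\ge1$ and $|q_0|\to1$. Thus $q_1/q_0=-\varpi_d+o(\varpi_d)$. But $q_1/q_0=-\sum_i1/z_i$ has nonnegative real part, a contradiction.

For this system, Proposition~\ref{rate} shows that \eqref{inband} is within a factor independent of $\varpi_d$ of the best stable error. Moreover, no stability-preserving method has an order-$r$ bound $K\sum_{i>r}\sigma_i^\Omega$ with $K$ bounded as $\varpi_d\to0$.
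\end{example}

\begin{example}[The exponent for several inputs]
Let $k=\lfloor r/m\rfloor$, $\varpi_c=0$ and $G(s)=(s/(1+s))^{k+1}I_m$. Then $\varpi_d^{-k-1}G(\varpi_dz)\to z^{k+1}I_m$ uniformly on $\jmath[-1,1]$. The kernel \eqref{kernel} of the limit is a nonzero multiple of $\sum_{i=0}^kx^iy^{k-i}I_m$, so its operator has rank $(k+1)m>r$. Lemma~\ref{loew} gives $\cE_r\ge c\,\varpi_d^{k+1}$ for some $c>0$ and all small $\varpi_d$. The exponent in Proposition~\ref{rate} therefore cannot be increased for any $m$ and $r$.
\end{example}

\section{Conclusions and Future Work}

For minimal stable systems and a bounded frequency interval, truncating the Joukowski transform preserves stability and yields an a priori in-band bound in terms of singular values. The bound has the optimal worst-case order on narrow intervals, and after polylogarithmically many extra states per input and output it is controlled, up to a tolerance, by the best errors of unconstrained models. High-order decay on narrow intervals is also available from moment matching \cite{TP}; the point of \eqref{inband} is that a singular value bound valid for every interval attains it.

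We do not claim that \eqref{inband} is smaller than the bound of \cite{DB} for every system and every interval, and we report no numerical experiments. It remains open whether an absolute constant is possible at order exactly $r$ when both $m$ and $p$ exceed one. Unions of intervals are a second natural direction.

\end{document}
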